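# Universal Consistency and Minimax Rates of Deterministic Plug-in Classifiers for Non-decomposable Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning for performance measures that are functions of a classifier's confusion matrix. Narasimhan, Vaish and Agarwal (2014) proved that tuning a threshold on a class probability estimate is consistent for such a measure, provided that a threshold classifier is optimal and the distribution is continuous at the optimal threshold. We give a deterministic plug-in algorithm that needs neither hypothesis. It is consistent for every continuous measure, every distribution and any number of classes, and for two classes it runs in polynomial time. Suppose that the measure has Hölder smoothness $s\in(0,2]$, the class probability estimate has $L_1$ error $\Delta$, and no instance has probability above $b$. Then the regret after $n$ examples is at most of order

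$$(\Delta+n^{-1/2})^{\min(s,1)}+\min(b,n^{-1/3})^{s}.$$

The algorithm does not use $s$, $\Delta$ or $b$, and we show that the bound is minimax optimal up to a constant. In particular, with known class probabilities the worst-case rate is $n^{-s/3}$ for $s\le 3/2$ and $n^{-1/2}$ for $s\ge 3/2$.

## 1 Introduction

Classifiers for retrieval and for imbalanced data are often judged by a nonlinear function of the true positive rate (TPR) and the true negative rate (TNR); Table 1 lists examples. The standard way to learn for such a measure is to estimate the class probability $\eta$ and tune a threshold on held-out data. Narasimhan, Vaish and Agarwal [1, Theorem 1] proved this method consistent under two hypotheses: some threshold on $\eta$ is optimal, and $\eta(x)$ has no atom at that threshold. They also showed that the first hypothesis fails for the G-mean, H-mean and Q-mean on a three-point space. With point masses, which are typical of categorical features, the best classifier solves a subset-sum problem and need not respect the ordering given by $\eta$.

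In this paper, we remove both hypotheses while keeping the goal of [1]: the learner outputs a deterministic classifier and competes with the best deterministic classifier. Our algorithm labels the frequent instances individually, and labels the others by a rule with two cut points. We prove that it is universally consistent, extend it to any number of classes, and determine its worst-case rate, with matching lower bounds for all algorithms.

**Table 1:** Order of the expected regret of Algorithm 1, valid for every distribution. Constants depend on the class proportions, and $\mathcal P^*$ is the optimal value. In [1], Assumption A requires the distribution function of $\eta(x)$ to be continuous at the optimal threshold, and Assumption B requires continuity on all of $(0,1)$. A dagger marks a dependence on $n$ that we prove optimal for that particular measure.

| Measure | Needed in [1] | This paper |
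|---|---|---|
| AM$^\dagger$, $F_\beta$, G-TP/PR | Assumption A | $\Delta+n^{-1/2}$ |
| Q-mean$^\dagger$ | Assumption B | $\Delta+n^{-1/2}$ |
| G-mean$^\dagger$, H-mean$^\dagger$ | Assumption B | $(\Delta+n^{-1/2})/\mathcal P^*$ |
| $\min(\mathrm{TPR},\mathrm{TNR})^\dagger$ | Assumption B | $\Delta+n^{-1/3}$ |
| Multiclass macro-$F_1$ | not covered | $\Delta+n^{-1/2}$ |
| Any continuous measure | Assumption A and an optimal threshold classifier | tends to $0$ when $\Delta\to0$ |

**Related Work.** Subsequent work has weakened the hypotheses of [1] by restricting the measure or by allowing random predictions. For linear-fractional measures, Koyejo et al. [2] proved consistency at the same time as [1], and Kotłowski and Dembczyński [3] gave regret bounds that need no continuity of the distribution. In the multiclass case, [4] proves consistency of a plug-in rule for differentiable monotone measures when $\eta(x)$ has a density. The methods of [4, 5] need no density for concave or ratio-of-linear measures, but in the concave case they output randomized classifiers. The closest work is that of Singh and Khim [6]. They show that randomized thresholds are optimal among randomized classifiers for every monotone binary measure and every distribution. For Lipschitz measures, under a margin condition of exponent $\alpha$, they bound the regret by $O(\|\widehat\eta-\eta\|_\infty^\alpha+\sqrt{\log n/n})$. To our knowledge, neither universal consistency nor the minimax rate relative to the best deterministic classifier was known. Margin conditions give faster rates for particular families of measures [7–9]; we do not improve those rates.

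Several of our tools come from earlier work. Optimizing over achievable confusion matrices is the viewpoint of [4], and tuning with $\widehat\eta$ in place of the labels appears in [8, 9]. That randomization is unnecessary in the absence of atoms is classical [10]. Cotter et al. [11] showed how atoms limit the approximation of a given randomized classifier by a deterministic one. Separate treatment of frequent instances appears in work on derandomizing multicalibration and multi-group learning [12, 13], where [13] also uses an ordering of the instances. The new ingredients here are an unbiased rounding into a class of bounded VC dimension, a local optimality argument that limits overfitting on frequent instances, and a parity construction for the lower bound.

**Organization.** Section 2 fixes notation and describes the algorithm. Section 3 proves the main theorem for any family of classifiers with a certain rounding property, and Section 4 constructs such families. Section 5 treats specific measures, and Section 6 gives the lower bounds. Deferred proofs are in the Appendix.

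## 2 Preliminaries

**Problem Setup.** Let $\mathcal X$ be a measurable space with a fixed measurable injection $\tau:\mathcal X\to[0,1)$. Every separable metric space has one: take $\tau(x)=\sum_{k\ge1}3^{-k}\mathbf 1(x\in O_k)$ for a countable base $(O_k)$. The sample $S$ consists of $n\ge2$ independent draws from a distribution $D$ on $\mathcal X\times[K]$ under which every class has positive probability. Let $\mu$ be the marginal on $\mathcal X$, and write

$$\eta_i(x)=\mathbf P(y=i\mid x),\qquad \mu_x=\mu(\{x\}),\qquad b_D=\max_x\mu_x .$$

A *classifier* is a measurable map $h:\mathcal X\to[K]$. The norm $\|\cdot\|$ is the entrywise $\ell_1$ norm, $\|\cdot\|_\infty$ is its dual, and $s\wedge1=\min(s,1)$.

**Non-decomposable performance measures.** The confusion matrix of $h$ is $C_D[h]_{ij}=\mathbf P(y=i,\,h(x)=j)$. Let $\mathcal C_\rho$ be the set of nonnegative $K\times K$ matrices with total sum $1$ and all row sums at least $\rho$. A performance measure is a real function $\psi$ on $\bigcup_{\rho>0}\mathcal C_\rho$, and $\mathcal P_D[h]=\psi(C_D[h])$. When $K=2$ we call class 1 positive and write $\psi(C)=\Psi(u,v,p)$, as in [1]. Here $p=C_{11}+C_{12}$, $u=C_{11}/p$ is the TPR, and $v=C_{22}/(1-p)$ is the TNR. Continuity means joint continuity, which is also what the proofs in [1] use.

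**$\psi$-consistency.** Let $\mathcal P^*=\sup_h\mathcal P_D[h]$, the supremum being over all classifiers, and let $\mathrm{regret}_D[h]=\mathcal P^*-\mathcal P_D[h]$. An algorithm is $\psi$-consistent for $D$ if the regret of its output tends to $0$ in probability. A class probability estimation (CPE) algorithm returns a map $\widehat\eta$ from $\mathcal X$ to the probability simplex. It is $L_1$-consistent for $D$ if $\int\|\widehat\eta-\eta\|\,d\mu\to0$ in probability.

**Regular measures.** For $s\in(0,1]$, we call $\psi$ *$(s,L)$-regular* on $\mathcal C_\rho$ if $|\psi(C')-\psi(C)|\le L\|C'-C\|^s$ there. For $s\in(1,2]$, we instead require that each $C\in\mathcal C_\rho$ has a matrix $G$ with $\|G\|_\infty\le L$ and

$$\psi(C')\ge\psi(C)+\langle G,C'-C\rangle-L\|C'-C\|^s\qquad\text{for all }C'\in\mathcal C_\rho.\tag{1}$$

This holds for some $L$ whenever $\nabla\psi$ is bounded and $(s-1)$-Hölder. In both cases, the values of $\psi$ on $\mathcal C_\rho$ differ by at most $6L$. We never assume monotonicity or concavity.

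**The plug-in algorithm.** Algorithm 1 rounds $\widehat\eta$ to a function $f$ with finitely many values. It then uses a family of classifiers $\mathcal G$, built from $f$ and $\tau$ in Section 4. For a finite signed measure $\nu$ on $\mathcal X$, define

$$C_\nu[h]_{ij}=\int f_i(x)\,\mathbf 1(h(x)=j)\,d\nu(x).$$

---

**Algorithm 1** Plug-in with Free Labels on Frequent Instances

1. **Input:** $S$. Set $m=\lfloor n/2\rfloor$, $\theta=m^{-1/3}$ and $M=\lceil\sqrt m\,\rceil$.
2. Let $S_1$ be the first $m$ examples and $S_2$ the next $m$.
3. Learn $\widehat\eta$ from $S_1$. Let $f(x)$ be a nearest point to $\widehat\eta(x)$ in the grid $\Gamma$ of probability vectors whose entries are multiples of $1/M$.
4. Let $H$ be the set of instances that occur at least $\theta m$ times in $S_1$.
5. Let $\mathcal H$ be the set of classifiers that agree with some member of $\mathcal G$ outside $H$.
6. Let $\widehat\mu$ be the empirical distribution of the instances in $S_2$, and put $\widehat C[h]=C_{\widehat\mu}[h]$.
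7. **Output:** $\widehat h\in\operatorname{argmax}_{h\in\mathcal H}\psi(\widehat C[h])$.

---

The maximum is over finitely many values, and any measurable tie-breaking rule may be used. The row sums of $\widehat C[h]$ do not depend on $h$; if one of them is zero, the algorithm outputs a constant classifier. The labels of $S_2$ are not used.

## 3 A Generic Proof Template for Universal Consistency

The analysis uses three properties of $\mathcal G$.

**Condition R.** We call $\mathcal G$ a *rounding family* with constants $(d_0,R)$ if the following hold.

- **(R1)** For each $j$, the sets $\{g=j\}$, $g\in\mathcal G$, form a pointwise measurable class of VC dimension at most $d_0$.
- **(R2)** For each matrix $G$, the family contains the linear rule $g_G(x)=\min\operatorname{argmax}_j\sum_iG_{ij}f_i(x)$.
- **(R3)** For each classifier $h$ and each finite measure $\nu$ whose point masses are at most $a$, there is a random $g_\xi\in\mathcal G$, taking finitely many values, such that
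$$\mathbf E_\xi\,C_\nu[g_\xi]=C_\nu[h]\qquad\text{and}\qquad\|C_\nu[g_\xi]-C_\nu[h]\|\le Ra\ \text{ for all }\xi.$$

The randomness in (R3) occurs only in the proof. Lemmas 5 and 6 provide rounding families whose constants depend only on $K$, so Condition R restricts neither $D$ nor $\psi$. From now on Algorithm 1 uses these families.

**Theorem 1 (Universal consistency and regret of Algorithm 1).** Let $D$ be any distribution, and choose $\rho>0$ so that all class proportions are at least $2\rho$.

**(a)** If $\psi$ is continuous and the CPE algorithm is $L_1$-consistent for $D$, then Algorithm 1 is $\psi$-consistent for $D$.

**(b)** Let $\psi$ be $(s,L)$-regular on $\mathcal C_\rho$, where $s\in(0,2]$. For any CPE algorithm, with $\Delta=\mathbf E\int\|\widehat\eta-\eta\|\,d\mu$,

$$\mathbf E\,\mathrm{regret}_D[\widehat h]\le cL\,r_s,\qquad r_s:=(\Delta+n^{-1/2})^{s\wedge1}+\min(b_D,n^{-1/3})^s,$$

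where $c$ depends only on $K$ and $\rho$.

On $\mathbb R^d$ there are CPE algorithms that are $L_1$-consistent for every $D$ [14]. With such an algorithm, continuity of $\psi$ is the only hypothesis left in (a).

The proof rests on two lemmas. Below, $c$ denotes constants that depend only on $K$ and $\rho$, and $\bar b=\min(b_D,\theta)$. The first lemma says that $H$ is small and captures the large point masses.

**Lemma 2 (Frequent instances).** Let $a=\max_{x\notin H}\mu_x$, and for $s\in[1,2]$ let $B_s=m^{-1/2}\sum_{x\in H}\mu_x^{s-1/2}$. Then

$$|H|\le1/\theta,\qquad \mathbf E\,a^2\le c\,\bar b^2,\qquad(\mathbf E\,B_s^2)^{1/2}\le c\,(m^{-1/2}+\bar b^{\,s}).$$

The second controls the estimation errors. Write $\nu|_A$ for the restriction of $\nu$ to $A$, and define

$$\delta=\int\|f-\eta\|\,d\mu,\qquad U(A)=\sup_{g\in\mathcal G}\big\|C_{(\widehat\mu-\mu)|_A}[g]\big\|,\qquad V=\sum_{x\in H}|\widehat\mu_x-\mu_x|,$$

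$$U=U(H)+U(H^c),\qquad Z=\delta+Ra+U+V.$$

**Lemma 3 (Estimation errors).** We have $\mathbf E(\delta+U)\le c(\Delta+n^{-1/2})$, and $\mathbf E\,Z^s\le c\,r_s$ for all $s\in(0,2]$.

*Proof of Theorem 1.* Fix any classifier $h$. Apply (R3) to $h$ and $\nu=\mu|_{H^c}$, and let $h_\xi\in\mathcal H$ equal $h$ on $H$ and $g_\xi$ elsewhere. Then

$$\mathbf E_\xi\,C_\mu[h_\xi]=C_\mu[h],\qquad\|C_\mu[h_\xi]-C_\mu[h]\|\le Ra.\tag{2}$$

Every classifier $h'$ satisfies $\|C_\mu[h']-C_D[h']\|\le\delta$, and every $h'\in\mathcal H$ satisfies $\|\widehat C[h']-C_\mu[h']\|\le U(H^c)+V$. Hence

$$\|\widehat C[h_\xi]-C_D[h]\|\le Z,\qquad\|\widehat C[h']-C_D[h']\|\le Z\quad(h'\in\mathcal H).\tag{3}$$

Let $\mathcal E$ be the event $\delta+U\le\rho$. For $g\in\mathcal G$ we have $\|\widehat C[g]-C_D[g]\|\le\delta+U$. Since row sums do not depend on the classifier, on $\mathcal E$ every matrix $\widehat C[h']$ lies in $\mathcal C_\rho$. By Lemma 3 and Markov's inequality,

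$$\mathbf P(\mathcal E^c)\le c(\Delta+n^{-1/2}).\tag{4}$$

On $\mathcal E$, the definition of $\widehat h$ gives $\psi(\widehat C[\widehat h])\ge\psi(\widehat C[h_\xi])$ for every $\xi$, so

$$\mathcal P_D[h]-\mathcal P_D[\widehat h]\le\underbrace{\psi(C_D[h])-\mathbf E_\xi\,\psi(\widehat C[h_\xi])}_{\text{term}_1}+\underbrace{\psi(\widehat C[\widehat h])-\psi(C_D[\widehat h])}_{\text{term}_2}.$$

*Part (a).* Let $\omega$ be the modulus of continuity of $\psi$ on the compact set $\mathcal C_\rho$. By (3), each term is at most $\omega(Z)$. Neither $Z$ nor $\mathcal E$ depends on $h$, so $\mathrm{regret}_D[\widehat h]\le2\omega(Z)$ on $\mathcal E$. The $L_1$ error is bounded, so $L_1$-consistency gives $\Delta\to0$. Thus $\mathbf P(\mathcal E)\to1$ and $\mathbf EZ\to0$, which proves (a).

*Part (b), $s\le1$.* The regret is at most $2LZ^s$ on $\mathcal E$ and at most $6L$ always. The claim follows from Lemma 3 and (4).

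*Part (b), $s>1$.* The error $Z$ can be of order $n^{-1/3}$, so we must show that it does not enter linearly. We work on $\mathcal E$.

For $\text{term}_1$, apply (1) at $C_D[h]$ and average over $\xi$. By (3),

$$\text{term}_1\le L\,\big\|\mathbf E_\xi\,\widehat C[h_\xi]-C_D[h]\big\|+LZ^s .$$

The rounding error cancels in this average. Indeed, by (2),

$$\mathbf E_\xi\,\widehat C[h_\xi]-C_D[h]=\mathbf E_\xi\,C_{(\widehat\mu-\mu)|_{H^c}}[g_\xi]+C_{(\widehat\mu-\mu)|_H}[h]+\big(C_\mu[h]-C_D[h]\big).$$

Let $W$ be the norm of the middle matrix. Given $S_1$, each of its entries is a centered average of $m$ independent $[0,1]$-valued variables. Therefore $\mathbf EW\le K^2m^{-1/2}$, and

$$\text{term}_1\le L(U+W+\delta+Z^s).\tag{5}$$

For $\text{term}_2$, let $G$ be the matrix in (1) at $\widehat C[\widehat h]$. Put

$$\ell_j(x)=\sum_iG_{ij}f_i(x),\qquad d_x=\ell_{g_G(x)}(x)-\ell_{\widehat h(x)}(x)\in[0,2L].$$

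By (1) and (3),

$$\begin{aligned}\text{term}_2&\le\langle G,\widehat C[\widehat h]-C_D[\widehat h]\rangle+LZ^s\\&\le L\big(\delta+U(H^c)+Z^s\big)+\sum_{x\in H}(\widehat\mu_x-\mu_x)\,\ell_{\widehat h(x)}(x).\end{aligned}$$

The last sum equals $\langle G,C_{(\widehat\mu-\mu)|_H}[g_G]\rangle+\sum_{x\in H}(\mu_x-\widehat\mu_x)d_x$. Although $G$ depends on $S_2$, (R2) bounds the inner product by $L\,U(H)$.

We next show that $d_x$ is small, because $\widehat h$ cannot be improved by changing one label. Fix $x\in H$ and change its label to $g_G(x)$. The new classifier is still in $\mathcal H$. The change in $\widehat C$ has norm at most $2\widehat\mu_x$, and its inner product with $G$ is $\widehat\mu_xd_x$. Optimality of $\widehat h$ and (1) give $0\ge\widehat\mu_xd_x-L(2\widehat\mu_x)^s$. Consequently

$$d_x\le4L\,\mu_x^{s-1}\qquad\text{whenever }0<\widehat\mu_x\le\mu_x .$$

Points with $\widehat\mu_x>\mu_x$ make a nonpositive contribution to $\sum_{x\in H}(\mu_x-\widehat\mu_x)d_x$. Hence

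$$\text{term}_2\le L(\delta+U+Z^s+T),\qquad T:=4\sum_{x\in H}\mu_x^{s-1}|\widehat\mu_x-\mu_x|+2\sum_{x\in H}\mu_x\mathbf 1(\widehat\mu_x=0).\tag{6}$$

For fixed $x$ we have $\mathbf E|\widehat\mu_x-\mu_x|\le\sqrt{\mu_x/m}$ and $\mu_x(1-\mu_x)^m\le1/m$. As $H$ is independent of $S_2$, this gives $\mathbf E[T\mid S_1]\le4B_s+2|H|/m$. By Lemma 2, $\mathbf ET\le c\,r_s$.

We now take expectations in (5) and (6), use Lemma 3, and handle $\mathcal E^c$ by (4) and the bound $6L$. The result is $\mathcal P_D[h]-\mathbf E\,\mathcal P_D[\widehat h]\le cL\,r_s$. Taking the supremum over $h$ completes the proof. $\square$

## 4 Rounding Families for Binary and Multiclass Problems

Number the grid points by $\iota:\Gamma\to\{0,\dots,|\Gamma|-1\}$, with $\iota(z)=Mz_1$ when $K=2$. The *key* of $x$ is

$$\kappa(x)=\iota(f(x))+\tau(x).$$

The map $\kappa$ is injective. It orders instances by their estimated class probability and breaks ties by $\tau$. A *key interval* is the preimage under $\kappa$ of a possibly empty interval.

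Given a measure $\nu$ of total mass $N\in(0,\infty)$, divide $[0,N]$ into consecutive blocks of lengths $\nu(f=z)$, in the order given by $\iota$. Let $\bar f(w)=z$ on the block of $z$. The next lemma turns a labeling of $[0,N]$ into a classifier.

**Lemma 4 (Unbiased rounding along the key).** Suppose the point masses of $\nu$ are at most $a$. Let $\phi:[0,N]\to[K]$ be constant on each of $q+1$ intervals that partition $[0,N]$. There is a random classifier $g_\xi$, taking finitely many values, that assigns the same labels in the same order to $q+1$ consecutive key intervals partitioning $\mathcal X$, and satisfies

$$\mathbf E_\xi\,C_\nu[g_\xi]_{ij}=\int_0^N\bar f_i(w)\,\mathbf 1(\phi(w)=j)\,dw,\qquad\|C_\nu[g_\xi]-\mathbf E_\xi\,C_\nu[g_\xi]\|\le2qa .$$

### 4.1 Two classes

Let $\mathcal G$ consist of the classifiers that predict class 1 exactly on a key interval.

**Lemma 5 (Binary rounding family).** This is a rounding family with $d_0=2$ and $R=4$.

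*Proof.* Intervals and their complements have VC dimension 2, and every interval is a pointwise limit of intervals with rational endpoints. This gives (R1). A linear rule predicts class 1 on an interval of values of $f_1$, which gives (R2).

For (R3), assume $N>0$, the other case being trivial. Let $w_0=\nu(h=1)$, and define $I(t)=\int_t^{t+w_0}\bar f_1(w)\,dw$ for $0\le t\le N-w_0$. The function $\bar f_1$ is the nondecreasing rearrangement of $f_1$ under $\nu$, so

$$I(0)\le\int_{\{h=1\}}f_1\,d\nu\le I(N-w_0).$$

By continuity, the middle quantity equals $I(t)$ for some $t$. Apply Lemma 4 with $q=2$, taking $\phi=1$ on $[t,t+w_0]$ and $\phi=2$ elsewhere. Then $\mathbf E_\xi C_\nu[g_\xi]$ and $C_\nu[h]$ have the same $(1,1)$ entry, the same first column sum and the same row sums. They are therefore equal. $\square$

**Running time.** For $K=2$, the matrix $\widehat C[h]$ is determined by the integer vector $\sum_{x\in S_2:\,h(x)=1}(1,Mf_1(x))$, which has $O(m^{5/2})$ possible values. Sort the instances of $S_2$ outside $H$ by key. Using prefix sums, mark in a table the vectors produced by the $O(m^2)$ intervals with endpoints among these keys, and by the empty interval. Then process the points of $H$ by the usual subset-sum recursion, in which each point adds either its total vector or zero. Maximize $\psi$ over the marked entries and trace back. Once $f$ and the keys have been evaluated, step 7 takes $O(m^{17/6})$ operations and $O(m^{5/2})$ evaluations of $\psi$.

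### 4.2 Any number of classes

Fix $\zeta:\Gamma\to\mathbb R$ such that no linear function $z\mapsto\langle w,z\rangle$ agrees with $\zeta$ at more than $K$ grid points. Almost every $\zeta$ has this property, since on any $K+1$ points the linear functions form a proper subspace of $\mathbb R^{K+1}$. A *base rule* has the form

$$x\mapsto\min\operatorname{argmax}_j\big\{\langle w_j,f(x)\rangle+\lambda\,j\,\zeta(f(x))\big\},\qquad w_1,\dots,w_K\in\mathbb R^K,\quad\lambda\in\{0,1\}.$$

Let $\mathcal G$ consist of the classifiers obtained from a base rule by overwriting it with constant labels on at most $K^4$ disjoint key intervals.

**Lemma 6 (Multiclass rounding family).** This is a rounding family with $R=K^4$ and with $d_0$ depending only on $K$.

## 5 Consequences for Specific Performance Measures

**The measures in Table 1.** The following measures are smooth on $\mathcal C_\rho$, so Theorem 1(b) applies with $s=2$:

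- the AM measure $(u+v)/2$;
- the $F_\beta$-measure;
- the Q-mean $1-((1-u)^2+(1-v)^2)/2$;
- the macro-$F_1$ measure $\frac1K\sum_i2C_{ii}/\sum_j(C_{ij}+C_{ji})$.

The measure $\min(u,v)$ is Lipschitz, so the theorem applies to it with $s=1$.

Three measures remain: the G-mean $\sqrt{uv}$, the H-mean $2uv/(u+v)$, and G-TP/PR, which equals $C_{11}/\sqrt{p(C_{11}+C_{21})}$. Algorithm 1 is unchanged if a nonnegative $\psi$ is replaced by a power $\psi^q$. The relevant powers are

$$\mathrm{GM}^2=uv,\qquad\mathrm{HM}^2=\frac{4u^2v^2}{(u+v)^2},\qquad(\text{G-TP/PR})^4=\frac1{p^2}\cdot\frac{C_{11}^4}{(C_{11}+C_{21})^2}.$$

Each has a Lipschitz gradient on $\mathcal C_\rho$. For the last two, the singular fraction is homogeneous of degree 2 and smooth on the quadrant away from the origin, so its second derivatives are bounded. When $\mathcal P^*>0$ we have $\mathcal P^*-\mathcal P\le((\mathcal P^*)^q-\mathcal P^q)/(\mathcal P^*)^{q-1}$, which gives the entries of Table 1. For G-TP/PR, always predicting class 1 shows that $\mathcal P^*\ge\sqrt p$.

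**Randomized classifiers.** The theorem also covers the benchmark of [4–6].

**Corollary 7 (Regret against randomized classifiers).** Append an independent uniform variable on $[0,1]$ to each instance, let the CPE algorithm ignore it, and run Algorithm 1. The output is a randomized classifier on $\mathcal X$. Theorem 1 holds for its regret against the best randomized classifier, with $r_s=(\Delta+n^{-1/2})^{s\wedge1}$.

*Proof.* Classifiers on $\mathcal X\times[0,1]$ and randomized classifiers on $\mathcal X$ achieve the same confusion matrices. The enlarged space admits a measurable injection into $[0,1)$, and the enlarged marginal has no point masses. $\square$

For Lipschitz measures this gives regret $O(\Delta+n^{-1/2})$. Unlike the bound in [6], it needs no monotonicity and no margin condition, and it involves the $L_1$ error of $\widehat\eta$ rather than the uniform error.

**The scope of a single threshold.** A small modification of the proof in [1] determines exactly when the algorithm studied there works. It shows that Theorem 1(a) requires a different algorithm.

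**Proposition 8.** Let $K=2$, let $\psi$ be continuous, and let $\mathcal X$ be any measurable space. Let $h_t$ predict class 1 exactly when $\eta_1(x)>t$. The threshold algorithm of [1] is $\psi$-consistent for $D$ with every $L_1$-consistent CPE algorithm if and only if $\sup_{t\in[0,1]}\mathcal P_D[h_t]=\mathcal P^*$.

## 6 Lower Bounds

Take $K=2$ and $\mathcal X=[0,1]$, and in this section write the labels as $\pm1$. A learner receives $n$ examples and an estimate $\widehat\eta$. It may use internal randomness, but must output a deterministic classifier. Let $\mathcal M(\Psi;\Delta,n,b)$ be the minimax expected regret over all pairs $(D,\widehat\eta)$ with

$$p\in[1/4,3/4],\qquad b_D\le b,\qquad\int\|\widehat\eta-\eta\|\,d\mu\le\Delta .$$

Theorem 1(b), with $\rho=1/8$, bounds this quantity from above. For the converse, define

$$\Psi_s=2-(1-2u)_+^s-(1-2v)_+^s,\qquad\widetilde\Psi_s=\begin{cases}(u+v-3/2)_+^s,&s<1,\\(u+v)/2,&s\ge1.\end{cases}$$

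Both are nondecreasing in $u$ and $v$, and both are $(s,L)$-regular on $\mathcal C_{1/8}$ with an absolute constant $L$.

**Theorem 9 (Optimality of Theorem 1).** There is an absolute constant $c_0>0$ such that, for all $s\in(0,2]$, $n\ge2$, $b\in[0,1]$ and $\Delta\in[0,1/2]$:

**(a)** $\mathcal M(\Psi_s;0,n,b)\ge c_0\,s\min(b,n^{-1/3})^s$.

**(b)** $\mathcal M(\widetilde\Psi_s;\Delta,n,0)\ge c_0(\Delta+n^{-1/2})^{s\wedge1}$.

**(c)** $\mathcal M(\Psi;0,n,1)$ is at least $c_0n^{-1/3}$ for $\Psi=\min(u,v)$, and at least $c_0n^{-1/2}$ for the G-mean, H-mean and Q-mean.

Since $\mathcal M$ is nondecreasing in $\Delta$ and $b$, parts (a) and (b) show that the rate in Theorem 1(b) is the exact worst-case order for regular binary measures, jointly in $\Delta$, $n$ and $b$. For $\min(\mathrm{TPR},\mathrm{TNR})$ with $\eta$ known, coming within $\epsilon$ of the best deterministic classifier takes $\Theta(\epsilon^{-3})$ examples. By Corollary 7, the corresponding randomized problem takes only $O(\epsilon^{-2})$.

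The main construction extends the three-point example of [1, Appendix C]. An odd number of nearly equal masses cannot be split evenly, and the best split depends on many small differences between them. The testing steps use the methods of Assouad and Le Cam, together with Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [15].

**Lemma 10 (Parity construction).** Suppose that $\Psi(u,1-u,1/2)=\text{const}-\varphi(|2u-1|)$, where $\varphi$ is increasing on $[0,1]$ and continuously differentiable on $(0,1)$. Let $k\ge3$ be odd, and let $0<\gamma\le\min\{1/(2k),\frac14\sqrt{k/n}\}$. Then

$$\mathcal M(\Psi;0,n,2/k)\ge\frac\gamma3\,\min_{1/(2k)\le t\le2/k}\varphi'(t).$$

*Proof of Theorem 9.* *Part (a).* We may assume that $b_0=\min(b,n^{-1/3})>0$. Choose an odd $k\in[2/b_0,4/b_0]$ and set $\gamma=1/(2k)$. Then $k\ge3$, $2/k\le b$ and $k^3\ge8n$, so Lemma 10 applies. For $\Psi_s$ we have $\varphi(t)=t^s$, whose derivative is at least $sk^{1-s}/2$ on the relevant interval. The resulting lower bound is $sk^{-s}/12\ge s\,b_0^s/192$.

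*Part (c).* For $\min(u,v)$, use the same $k$ and $\gamma$, with $b=1$ and $\varphi(t)=t/2$. With $v=1-u$ and $t=|2u-1|$, the G-mean, H-mean and Q-mean equal $\frac12\sqrt{1-t^2}$, $\frac12(1-t^2)$ and $\frac14(3-t^2)$ respectively. In each case $\varphi'(t)\ge t/2$, and we take $k=3$ and $\gamma=1/(6\sqrt n)$.

*Part (b).* Let $J=u+v-3/2$, and let $J^*$ be its maximum over classifiers. If $J^*>0$, then for either form of $\widetilde\Psi_s$,

$$\mathrm{regret}\ge\tfrac12\big((J^*)^{s\wedge1}-J_+^{s\wedge1}\big).\tag{7}$$

We first treat the dependence on $n$. Let $\epsilon=1/(16\sqrt n)$ and $\sigma\in\{\pm1\}$. Take three disjoint intervals on which $\eta_1=0,\frac12,1$, and spread masses $\frac14-\sigma\epsilon,\ \frac12,\ \frac14+\sigma\epsilon$ uniformly over them. Then $p=\frac12+\sigma\epsilon$, and $\widehat\eta=\eta$ does not depend on $\sigma$. If a classifier labels a fraction $q$ of the middle interval positive, then

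$$J\le\frac12-\frac{1-q}{2+4\sigma\epsilon}-\frac q{2-4\sigma\epsilon},$$

with equality when the outer intervals are labeled correctly. Hence $J^*=\epsilon/(1+2\epsilon)\ge\epsilon/2$, while $J\le0$ whenever $\sigma(q-\frac12)\ge0$.

The two distributions satisfy $\mathrm{KL}\le\chi^2\le64\epsilon^2$, so the laws of the two samples are within total variation $1/2$. For one value of $\sigma$, therefore, the learner has $J\le0$ with probability at least $1/4$. By (7), its expected regret is at least $(\epsilon/2)^{s\wedge1}/8$.

For the dependence on $\Delta>0$, use the same three intervals with $\epsilon=0$. Divide the middle one into $2N$ equal intervals $A_1,A_1',\dots,A_N,A_N'$. For independent uniform signs $\sigma_i$, let $\eta_1=\frac12+\sigma_i\Delta$ on $A_i$ and $\eta_1=\frac12-\sigma_i\Delta$ on $A_i'$. Keep $\widehat\eta$ as before; its $L_1$ error is now $\Delta$. Since $p=\frac12$, we have $u+v-1=\int h\,(2\eta_1-1)\,d\mu$. Thus

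$$J^*=\Delta,\qquad J\le\frac\Delta N\sum_i\sigma_it_i,$$

where $t_i\in[-1,1]$ is half the difference between the averages of $h$ on $A_i$ and on $A_i'$.

The sample meets at most $n$ of the pairs. Given the sample and the learner's randomness, the signs of the other pairs are still independent and uniform. So $\mathbf EJ_+\le\Delta(n/N+N^{-1/2})$. By (7) and Jensen's inequality, letting $N\to\infty$ gives the lower bound $\Delta^{s\wedge1}/2$. The larger of the two bounds proves (b). $\square$

## 7 Conclusions

A deterministic plug-in classifier can be consistent for every continuous function of the confusion matrix, with no condition on the distribution or on the form of the optimal classifier. For measures of smoothness $s$, the worst-case cost of point masses is of order $\min(b,n^{-1/3})^s$. It can exceed the ordinary sampling error $n^{-1/2}$ only when $s<3/2$. We have not optimized the dependence on $K$, and our running time guarantee is for two classes only.

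## References

[1] H. Narasimhan, R. Vaish, S. Agarwal. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. NIPS, 2014.

[2] O. Koyejo, N. Natarajan, P. Ravikumar, I. Dhillon. Consistent binary classification with generalized performance metrics. NIPS, 2014.

[3] W. Kotłowski, K. Dembczyński. Surrogate regret bounds for generalized classification performance metrics. arXiv:1504.07272.

[4] H. G. Ramaswamy, H. Narasimhan, S. Agarwal. Consistent classification algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287.

[5] H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli, S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

[6] S. Singh, J. Khim. Optimal binary classification beyond accuracy. NeurIPS, 2022.

[7] B. Yan, O. Koyejo, K. Zhong, P. Ravikumar. Binary classification with Karmic, threshold-quasi-concave metrics. ICML, 2018.

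[8] E. Chzhen. Optimal rates for F-score binary classification. arXiv:1905.04039.

[9] A. Della Vecchia. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340.

[10] A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist., 1951.

[11] A. Cotter, H. Narasimhan, M. Gupta. On making stochastic classifiers deterministic. NeurIPS, 2019.

[12] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

[13] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.

[14] C. J. Stone. Consistent nonparametric regression. Ann. Statist., 1977.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

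[17] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. J. Statist. Plann. Inference, 2009.

# Appendix

## A Complete Proofs for Lemmas

### A.1 Complete proof for Lemma 2

*Proof.* The bound $|H|\le1/\theta$ follows by counting.

At most $1/(2\theta)$ points have $\mu_x>2\theta$. By the multiplicative Chernoff bound, each of them lies outside $H$ with probability at most $e^{-m\mu_x/8}\le e^{-1/(4\theta^2)}$. Hence

$$\mathbf E\,a^2\le4\theta^2+(2\theta)^{-1}e^{-1/(4\theta^2)}\le c\,\theta^2 .$$

Together with $a\le b_D$, this proves the second claim.

For the third claim, suppose first that $b_D>\theta/2$, so that $\theta\le2\bar b$. If $s\ge3/2$, then $\mu_x^{s-1/2}\le\mu_x$ and $B_s\le m^{-1/2}$. If $s<3/2$, Hölder's inequality and $m^{-1/2}=\theta^{3/2}$ give

$$B_s\le m^{-1/2}|H|^{3/2-s}\le\theta^s\le4\bar b^{\,s}.$$

Now suppose that $b_D\le\theta/2$. Hoeffding's inequality gives $\mathbf P(x\in H)\le e^{-m\theta^2/2}=e^{-1/(2\theta)}\le2\theta$ for every $x$. So $\mathbf E\,\mu(H)=\sum_x\mu_x\mathbf P(x\in H)\le2\theta$. By Cauchy–Schwarz,

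$$B_s^2\le B_1^2\le|H|\,\mu(H)/m\le\theta^2\mu(H).$$

Therefore $\mathbf EB_s^2\le2\theta^3=2/m$. $\square$

### A.2 Complete proof for Lemma 3

*Proof.* We use the following standard bound [16, Theorems 2.6.4 and 2.14.1]. If $\mathcal A$ is a pointwise measurable class of sets of VC dimension at most $d_0$, and $w$ is a fixed $[0,1]$-valued measurable function, then

$$\mathbf E\sup_{A\in\mathcal A}\Big|\int_Aw\,d(\widehat\mu-\mu)\Big|^2\le\frac{c(d_0)}m.\tag{8}$$

Conditioning on $S_1$ fixes $f$, $\mathcal G$ and $H$. Applying (8) to each matrix entry, with $w=f_i\mathbf 1_H$ or $w=f_i\mathbf 1_{H^c}$, gives $\mathbf EU^2\le c/m$. Rounding to $\Gamma$ moves a probability vector by at most $K/M$, so $\mathbf E\delta\le\Delta+Km^{-1/2}$. Since $m\ge n/3$, the first claim follows.

Minkowski's inequality gives $\mathbf E[V^2\mid S_1]\le B_1^2$. With Lemma 2, the variable $Z_0=Ra+U+V$ therefore satisfies $(\mathbf EZ_0^2)^{1/2}\le c(m^{-1/2}+\bar b)$.

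If $s\le1$, Jensen's inequality gives $\mathbf EZ^s\le c(\Delta+m^{-1/2}+\bar b)^s\le c\,r_s$. If $s>1$, then $Z^s\le2\delta^s+2Z_0^s\le4\delta+2Z_0^s$, because $\delta\le2$. Hence $\mathbf EZ^s\le c(\Delta+m^{-1/2}+\bar b^{\,s})\le c\,r_s$. $\square$

### A.3 Complete proof for Lemma 4

*Proof.* Let $F(t)=\nu(\kappa\le t)$, let $\xi$ be uniform on $(0,1)$, and define

$$w_\xi(x)=(1-\xi)F(\kappa(x)-)+\xi F(\kappa(x)),\qquad g_\xi=\phi\circ w_\xi .$$

For fixed $\xi$, $w_\xi$ is a nondecreasing function of the key. Thus $g_\xi$ has the stated form.

The map $(x,\xi)\mapsto w_\xi(x)$ is the distributional transform: it sends $\nu\times\mathrm{Uniform}(0,1)$ to Lebesgue measure on $[0,N]$ [17]. It also sends points with $f(x)=z$ into the closed block of $z$. Hence $f(x)=\bar f(w_\xi(x))$ for almost every $(x,\xi)$, and Fubini's theorem gives the formula for the expectation.

The label $g_\xi(x)$ can depend on $\xi$ only if the open interval $(F(\kappa(x)-),F(\kappa(x)))$ contains one of the $q$ cut points of $\phi$. These intervals are disjoint for distinct $x$, because $\kappa$ is injective. So at most $q$ points have a variable label, and $g_\xi$ takes finitely many values. Relabeling one point changes $C_\nu$ by at most $2a$. Any two values of $C_\nu[g_\xi]$ are therefore within $2qa$ of each other, and each is within $2qa$ of their mean. $\square$

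### A.4 Complete proof for Lemma 6

*Proof.* Each set $\{g=j\}$ is a Boolean combination of at most $K^4$ key intervals and $K-1$ half-spaces in the vector $(f(x),\zeta(f(x)))\in\mathbb R^{K+1}$. By Sauer's lemma, the shatter coefficients are bounded by a polynomial that depends only on $K$. The VC dimension is therefore bounded in terms of $K$. The class is pointwise measurable, since there are finitely many base rules on $\Gamma$ and each interval is a pointwise limit of rational ones. This proves (R1). Taking $\lambda=0$ proves (R2).

For (R3), consider the following linear program in variables $y_{zj}\ge0$, for $z\in\Gamma$ and $j\in[K]$:

$$\text{maximize }\sum_{z,j}j\,\zeta(z)\,y_{zj}\quad\text{subject to}\quad\sum_jy_{zj}=\nu(f=z),\qquad\sum_zz_i\,y_{zj}=C_\nu[h]_{ij}.$$

The feasible set is compact and contains $y_{zj}=\nu(f=z,\,h=j)$. Let $y$ be optimal. By duality and complementary slackness, there are numbers $\alpha_z$ and vectors $w_j\in\mathbb R^K$ such that

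$$\langle w_j,z\rangle+j\,\zeta(z)\le\alpha_z,\qquad\text{with equality whenever }y_{zj}>0.$$

Take the base rule with these $w_j$ and $\lambda=1$. Call $z$ *tied* if its maximizing label is not unique. A tie between $j\ne j'$ forces $\zeta(z)=\langle w_{j'}-w_j,z\rangle/(j-j')$, which holds at no more than $K$ grid points. So there are at most $K^3/2$ tied points.

If $z$ is not tied, then $y_{zj}$ vanishes except at the label chosen by the base rule. On $\{f=z\}$, the base rule therefore gives each label $j$ mass exactly $y_{zj}$.

If $z$ is tied and $\nu(f=z)>0$, apply Lemma 4 to $\nu|_{\{f=z\}}$, with $\phi$ taking the labels $1,\dots,K$ on consecutive intervals of lengths $y_{z1},\dots,y_{zK}$. Overwrite the base rule on the key interval $\{f=z\}$ by the resulting classifier. Label $j$ then has expected mass $y_{zj}$ there.

In total at most $K^4/2$ key intervals are overwritten, so the resulting random classifier $g_\xi$ lies in $\mathcal G$. It satisfies $\mathbf E_\xi C_\nu[g_\xi]_{ij}=\sum_zz_iy_{zj}=C_\nu[h]_{ij}$. Its deviation from this mean is at most $(K^3/2)\cdot2(K-1)a\le K^4a$. $\square$

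### A.5 Complete proof for Lemma 10

*Proof.* Write $k=2l+1$, and fix distinct points $x_0,x_1,x_1',\dots,x_l,x_l'$. For $\sigma\in\{\pm1\}^l$, let $\eta_1\equiv\frac12$, $\widehat\eta=\eta$, and

$$\mu_{x_0}=\frac1k,\qquad\mu_{x_i}=\frac{1+\sigma_i\gamma}k,\qquad\mu_{x_i'}=\frac{1-\sigma_i\gamma}k .$$

All masses are at most $2/k$, and $p=\frac12$. Every classifier $h$ has $v=1-u$ and

$$k(2u-1)=k\sum_xh(x)\mu_x=Q+2\gamma\sum_i\sigma_it_i,$$

where $Q=\sum_xh(x)$, summed over the $k$ points, and $t_i=(h(x_i)-h(x_i'))/2$. The integer $Q$ is odd, and $2\gamma l<\frac12$, so the right side has the sign of $Q$. Setting $\widehat\sigma_i=-\operatorname{sign}(Q)\,t_i$, we obtain

$$|2u-1|\ge r+Y,\qquad r=\frac{1-2\gamma l}k\in\Big[\frac1{2k},\frac1k\Big],\qquad Y=\frac{2\gamma}k\sum_i(1-\sigma_i\widehat\sigma_i)\in\Big[0,\frac1k\Big].$$

The value $|2u-1|=r$ is attained by predicting $+1$ exactly on $x_0$ and on the lighter point of each pair. Hence

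$$\mathrm{regret}_D[h]\ge\varphi(r+Y)-\varphi(r)\ge Y\min_{[1/(2k),\,2/k]}\varphi'.$$

Now draw $\sigma$ uniformly and let $h$ be the learner's output. Since $\gamma\le1/6$, two distributions that differ in one sign have

$$\mathrm{KL}=\frac{2\gamma}k\log\frac{1+\gamma}{1-\gamma}\le\frac{5\gamma^2}k\le\frac5{16n}.$$

The laws of their samples are therefore within total variation $\frac12$. The statistic $\widehat\sigma_i$ lies in $[-1,1]$ and depends only on $h$. Conditioning on the other signs gives $\mathbf E\,\sigma_i\widehat\sigma_i\le\frac12$. Thus $\mathbf EY\ge\gamma l/k\ge\gamma/3$. $\square$

## B Proof of Proposition 8

*Proof.* The algorithm of [1] learns $\widehat\eta$ from a fixed fraction of the sample. It outputs the threshold rule on $\widehat\eta_1$ with the best empirical performance on the remaining labeled examples. With the CPE algorithm that always returns $\eta$, the output is some $h_t$. This proves necessity.

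For sufficiency, fix $\epsilon>0$. The map $t\mapsto C_D[h_t]$ is right-continuous, and $\eta_1(x)$ has at most countably many atoms. So there is a $t$ with $\mathcal P_D[h_t]\ge\mathcal P^*-\epsilon$ such that either $t=1$ or $\mu(\eta_1=t)=0$. Let $\widehat h_t$ threshold $\widehat\eta_1$ at $t$. If $t=1$, then $\widehat h_t=h_t$. Otherwise, for every $\epsilon'>0$,

$$\mu(\widehat h_t\ne h_t)\le\mu(|\eta_1-t|\le\epsilon')+\frac1{\epsilon'}\int|\widehat\eta_1-\eta_1|\,d\mu .$$

Letting $n\to\infty$ and then $\epsilon'\to0$ shows that $C_D[\widehat h_t]\to C_D[h_t]$ in probability.

Apply (8) on $\mathcal X\times[2]$, conditionally on $\widehat\eta$. It shows that the empirical confusion matrices of all thresholds of $\widehat\eta_1$ converge uniformly, in probability, to their population values. Since $\psi$ is uniformly continuous on $\mathcal C_\rho$, the output has performance at least $\mathcal P_D[\widehat h_t]-o_P(1)\ge\mathcal P^*-\epsilon-o_P(1)$. As $\epsilon$ was arbitrary, the algorithm is consistent. $\square$
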